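\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} \rm}{\hfill$\square$\par\medbreak}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\real{\mathbb R}
\def\one{{\bf 1}}

\title{The cost of a hidden volatility regime in optimal stopping and in selling at the ultimate maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selling at the ultimate maximum in a regime-switching model with known parameters and pairwise distinct volatilities. The regime is hidden, and the price and its running maximum are observed at $n$ equally spaced dates. When the initial state lies in the continuation set, we prove that the smallest possible loss against full information is $(K+o(1))\,T\log n/n$. The constant $K$ is expressed through the full-information solution and Kullback--Leibler divergences between regimes. It is attained by a threshold rule that requires no dynamic programming over beliefs. If the drifts take both signs and all switching rates are positive, then $K>0$, and the loss from following the stopping rule of the most probable regime does not tend to zero. The expansion is proved for a general class of stopping problems, with no regularity assumption on the stopping boundary. This class includes American options with convex Lipschitz payoffs on several assets, when the regimes have distinct nondegenerate covariance matrices.
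\end{abstract}

\section{Introduction}

Optimal prediction of the ultimate maximum goes back to Graversen, Peskir and Shiryaev \cite{gps}. For an asset price $(Y_t)_{t\in[0,T]}$ with running maximum $\hat Y_{0,t}:=aY_0\vee\max_{s\le t}Y_s$, $a\ge1$, the selling problem
\begin{equation}\label{problem}
U=\inf_{0\le\tau\le T}\E\big[\hat Y_{0,T}/Y_\tau\big]
\end{equation}
was solved by Du Toit and Peskir \cite{dutoit} in the case of geometric Brownian motion. Liu and Privault \cite{lp1} considered the model
\begin{equation}\label{model}
dY_t=\mu(\beta_t)Y_t\,dt+\sigma(\beta_t)Y_t\,dB_t,
\end{equation}
where $\beta$ is a Markov chain on ${\cal M}=\{1,\ldots,m\}$ with generator $[q_{i,j}]$, independent of the Brownian motion $B$. In \cite{lp2} they computed the solution by backward induction over the dates $t_k=k\delta_n$, $\delta_n=T/n$.

In both papers the seller sees the regime, whereas in the models of Hamilton \cite{hamilton} it is hidden. When the volatilities are distinct this makes no difference in continuous time, because the quadratic variation of $Y$ reveals $\beta$, see e.g.\ \cite{kls}. On a grid of dates this argument fails. The failure matters because the optimal sale may be triggered by a switch of regime, as in the example which closes \cite{lp2}. A seller who only sees prices has to detect that switch first.

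The problem with a hidden regime has an additional state variable of dimension $m-1$, the conditional law of $\beta$. Stopping problems with hidden volatility have been treated numerically by Pham, Runggaldier and Sellami \cite{prs}, Ludkovski \cite{ludkovski}, and Rambharat and Brockwell \cite{rb}. The experiments of \cite{ludkovski} show the gap to full information shrinking as observations become more frequent. We are not aware of a result giving the exact size of this gap.

In this paper we determine it to first order for regime-switching models. Let $U_n$ be the infimum in \eqref{problem} over the rules that sell at one of the dates $t_k$, using only the values of $Y$ and $\hat Y$ at the dates already reached. If the volatilities are distinct and the initial state is in the continuation set, we show that
\begin{equation}\label{headline}
U_n=U+(K+o(1))\,\delta_n\log n .
\end{equation}
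We identify $K$, and we construct a rule that attains \eqref{headline} from the filter of the regime and the functions which define the recursion of \cite{lp2}. With an observed regime the grid only costs $O(1/n)$. Hence, when $K>0$, the lack of information is the leading source of loss.

The order $n^{-1}\log n$ is familiar from the filtering of slowly switching chains, see Khasminskii and Zeitouni \cite{kz}, Golubev \cite{golubev}, and the recent work \cite{pn}. There a wrong estimate can be corrected at the next date, and the most probable regime is the best guess. A sale cannot be undone. We find that the seller has to wait at least twice as long as it takes for the new regime to become the most probable one. Under the conditions of Theorem~\ref{plugin}, acting on the most probable regime gives a loss which stays bounded away from zero.

The balance between delay and false alarm is that of Shiryaev \cite{shiryaev}. Kullback--Leibler divergences enter as in the theory of change detection and isolation of Nikiforov \cite{nikiforov}, Lai \cite{lai}, and Dayanik, Powell and Yamazaki \cite{dpy,dy}, and our treatment of a single switch follows the ideas of that theory. In those works the event to be detected and the costs are given in advance. Here both depend on the free boundaries, the chain keeps switching, and the same noise drives the filter and moves the price into the stopping set. The main technical step is to show that large errors of the filter rarely coincide with visits to the stopping set, whatever the shape of this set.

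We will use the following facts from \cite{lp1}, cf.\ Lemmas~2.2, 4.3, 4.6 and Relation~(4.9) of the arXiv version. Let $S_t:=\max_{t\le s\le T}Y_s/Y_t$, $X_t:=\log(\hat Y_{0,t}/Y_t)$ and
\begin{equation}\label{G}
G(t,a,j):=\E[a\vee S_t\mid\beta_t=j].
\end{equation}
The function $G$ is continuous, and $\E[\hat Y_{0,T}/Y_\tau]=\E[G(\tau,e^{X_\tau},\beta_\tau)]$ for every stopping time $\tau$. Moreover $G(t,e^{X_t},\beta_t)-\int_0^tH(s,X_s,\beta_s)ds$ is a martingale, where
\begin{equation}\label{H}
H(t,x,j):=\sigma^2(j)\,e^x\,\P(S_t<e^x\mid\beta_t=j)-\mu(j)\,G(t,e^x,j).
\end{equation}

\section{Main results}

We work in a setting that contains \eqref{problem}. Let
$$
Z_t=\int_0^tb(\beta_s)\,ds+\int_0^t\sigma(\beta_s)\,dB_s ,
$$
where $B$ is a $d$-dimensional Brownian motion independent of $\beta$, and let $({\cal F}_t)$ be the usual filtration of $(B,\beta)$. The law of $\beta_0$ is denoted by $\pi_0$. The state process is one of the following:
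\begin{itemize}
\item[(a)] the vector of log-prices $X_t=x_0+Z_t\in\real^d$;
\item[(b)] the drawdown $X_t=x_0\vee\max_{s\le t}Z_s-Z_t\in[0,\infty)$, with $d=1$ and $x_0\ge0$.
\end{itemize}
Given a cost function $g$, set
$$
v(t,x,j):=\inf_{t\le\tau\le T}\E_{t,x,j}[g(\tau,X_\tau,\beta_\tau)],\qquad W:=g-v\ge0,\qquad D:=\{W=0\},
$$
and let $\tau_D$ be the entry time of $(t,X_t,\beta_t)$ into the stopping set $D$. We write $g_t=g(t,X_t,\beta_t)$, and similarly for other functions. With $w(x):=e^{c_0|x|}$ for some $c_0\ge0$, our assumptions are as follows.
\begin{itemize}
\item[(A1)] The matrices $\Sigma_j:=\sigma(j)\sigma(j)^\top$, $j\in{\cal M}$, are invertible and pairwise distinct.
\item[(A2)] The function $g$ is continuous. For some constant $C$ we have $|g|\le Cw$, and $g_t-C\int^tw(X_s)ds$ is a supermartingale from every starting point.
\item[(A3)] We have $W(0,x_0,j)>0$ whenever $\pi_0(j)>0$.
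\end{itemize}
If the initial regime is known, (A3) only excludes the case in which it is optimal to stop at once and nothing is lost.

The observation at date $t_k$ is $O_k:=(\xi_k,X_{t_k})$, where $\xi_k:=(Z_{t_k}-Z_{t_{k-1}})/\sqrt{\delta_n}$. Let ${\cal O}_k:=\sigma(O_1,\ldots,O_k)$. A {\em rule} is a time $\tau=t_\nu$, where $\nu\le n$ is an $({\cal O}_k)$-stopping time. We put
$$
U:=\E[v(0,x_0,\beta_0)],\qquad{\cal R}(\tau):=\E[g_\tau]-U,\qquad U_n:=\inf_{\text{rules }\tau}\E[g_\tau].
$$
The filter $\pi_k(l):=\P(\beta_{t_k}=l\mid{\cal O}_k)$ is given by the forward recursion \eqref{bayes} below.

The constant $K$ has two ingredients. The first is the cost per unit time of staying in $D$. By Lemma~\ref{l-cost} there is a function $\Lambda\ge0$, vanishing outside $D$, such that $v_t-\int_0^t\Lambda_sds$ is a martingale. Let $\mathbb L$ be the generator of $(t,X_t,\beta_t)$. On any open set where the distribution $\mathbb Lg$ is a locally bounded function, we have
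\begin{equation}\label{Lambda}
\Lambda(t,x,j)=\mathbb Lg(t,x,j)-\sum_{l\ne j}q_{j,l}W(t,x,l)\qquad\text{a.e.\ in }D.
\end{equation}
The second ingredient is the time needed to confirm a switch from $i$ to $j$. Let
$$
I(j,l):=\frac12\Big({\rm tr}(\Sigma_l^{-1}\Sigma_j)-d-\log\det(\Sigma_l^{-1}\Sigma_j)\Big),
\qquad
\alpha_i(l):=\begin{cases}2&\text{if }l=i,\\1&\text{if }l\ne i,\ q_{i,l}>0,\\0&\text{otherwise.}\end{cases}
$$
Here $I(j,l)$ is the Kullback--Leibler divergence of ${\cal N}(0,\Sigma_j)$ from ${\cal N}(0,\Sigma_l)$. When $(t,x,i)\notin D$ and $(t,x,j)\in D$, define
\begin{equation}\label{rho}
\rho_{i,j}(t,x):=\max\left\{\frac{\alpha_i(l)}{I(j,l)}\ :\ l\in{\cal M},\ (t,x,l)\notin D\right\},
\end{equation}
and let $\rho_{i,j}(t,x):=0$ otherwise. Let $\Omega_0$ be the event that $\tau_D$ is a jump time of $\beta$. On $\Omega_0$ we write $\rho$ for $\rho_{i,j}(\tau_D,X_{\tau_D})$ with $i=\beta_{\tau_D-}$ and $j=\beta_{\tau_D}$. Finally,
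\begin{equation}\label{K}
K:=\E[\one_{\Omega_0}\,\rho\,\Lambda_{\tau_D}]
=\E\Bigg[\int_0^{\tau_D}\sum_{j\ne\beta_t}q_{\beta_t,j}\,\rho_{\beta_t,j}(t,X_t)\,\Lambda(t,X_t,j)\,dt\Bigg],
\end{equation}
where the second equality is the compensation formula for the jumps of $\beta$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}.

\noindent$(i)$ We have
$$
\lim_{n\to\infty}\frac{U_n-U}{\delta_n\log n}=K.
$$
$(ii)$ Let $W_n$ be Borel functions with $|W_n-W|\le C\delta_nw$ at the dates $t_k$, and define the rule
\begin{equation}\label{rule}
\tau_n:=T\wedge\min\Big\{t_k\ :\ \sum_{l\in{\cal M}}\pi_k(l)\,W_n(t_k,X_{t_k},l)\le(\log n)^{3/4}\,\delta_n\,w(X_{t_k})\Big\}.
\end{equation}
Then ${\cal R}(\tau_n)=(K+o(1))\delta_n\log n$, and $(\tau_n-\tau_D)/(\delta_n\log n)\to\rho$ in probability on $\Omega_0$.
\end{theorem}

Let $v_n(t_k,\cdot)$ be the value when the regime is observed and stopping is allowed at $t_{k+1},\ldots,t_n$, with $v_n=g$ at time $T$. This is the function computed by backward induction in Theorem~2.1 of \cite{lp2}. Rounding $\tau_D$ up and using (A2) gives $v\le v_n\le v+C\delta_nw$. One may therefore take $W_n=g-v_n$ in \eqref{rule}. Given these functions and the one-step densities, the rule needs $O(m^2)$ operations per date.

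Formula \eqref{rho} can be read as follows. Just after a switch from $i$ to $j$, the odds of a regime $l$ against $j$ are at most of order $n^{\alpha_i(l)-1}$. Each observation divides them by about $e^{I(j,l)}$. Before stopping, they must fall to about $1/n$ for every regime in which one would have continued.

Next, let $\hat\jmath_k$ be an ${\cal O}_k$-measurable maximizer of $\pi_k$, and consider the plug-in rule
$$
\hat\tau_n:=\min\{t_k:(t_k,X_{t_k},\hat\jmath_k)\in D\}.
$$

\begin{theorem}\label{plugin}
Assume {\rm(A1)--(A3)}. Suppose that, with positive probability, $\Omega_0$ occurs and $(\tau_D,X_{\tau_D},\beta_{\tau_D})$ is an interior point of $D$. Then $\liminf_n{\cal R}(\tau'_n)>0$ for every sequence of rules $\tau'_n\le\hat\tau_n$.
\end{theorem}

Since $D\subset\{g\le v_n\}$ at the dates $t_k$, this also covers the plug-in rule built on $v_n$. For the selling problem we obtain the following.

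\begin{corollary}\label{cor}
In the model \eqref{model}, let $\sigma(1),\ldots,\sigma(m)$ be positive and distinct. Take $g(t,x,j)=G(t,e^x,j)$, $w(x)=e^x$, $x_0=\log a$, and assume {\rm(A3)}. Then the conclusions of Theorem~\ref{main} hold, with $\mathbb Lg=H$ in \eqref{Lambda}. If in addition $\min_j\mu(j)<0<\max_j\mu(j)$ and $q_{i,j}>0$ for all $i\ne j$, then $K>0$ and $\liminf_n{\cal R}(\hat\tau_n)>0$.
\end{corollary}

These results are asymptotic, and we give no rate for the $o(1)$ terms. They do not cover regimes with equal covariances, and in case (b) the upper bound uses the observation of the running maximum at the dates $t_k$. Theorems~\ref{main} and \ref{plugin} are proved in Sections~\ref{s3} and \ref{s4}. Section~\ref{s5} contains the proof of Corollary~\ref{cor} and two examples.

\section{Proof of Theorem~\ref{main}}\label{s3}

We write $\delta=\delta_n$, take $n$ large, and let $C$ denote constants independent of $n$. A property holds {\em w.h.p.\ on an event} if the probability that the event occurs and the property fails tends to $0$. The symbols $O_P$ and $o_P$ refer to bounds in probability. The jump times of $\beta$ are $T_1<T_2<\cdots$, and $T_0:=0$.

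The increments of $X$ are bounded by the oscillation of $Z$, so they have Gaussian tails. In particular $w^*:=\sup_{t\le T}w(X_t)$ has moments of all orders, and $\E[\sup_{t\le s\le T}w(X_s)\mid{\cal F}_t]\le Cw(X_t)$.

Let $\psi^j_t(x,y)$ be the transition density of $X$ when the regime is frozen at $j$, and let $\varphi^j_t(y-x)$ be the Gaussian density of the same motion without reflection. They coincide in case (a). In case (b), the law of reflected Brownian motion with drift \cite{harrison} gives
$$
\frac{\psi^j_t(x,y)}{\varphi^j_t(y-x)}=1+e^{-2xy/(\sigma^2t)}\left(1+\frac{2b\sqrt t}{\sigma}\,\frac{1-\Phi(z)}{\Phi'(z)}\right),\qquad z=\frac{x+y-bt}{\sigma\sqrt t},
$$
where $b=b(j)$, $\sigma=\sigma(j)$ and $\Phi$ is the standard normal distribution function. The ratio $(1-\Phi)/\Phi'$ is bounded on $[-1,\infty)$. Hence in both cases, for all small $t$,
\begin{equation}\label{gauss}
\varphi^j_t(y-x)\le\psi^j_t(x,y)\le3\varphi^j_t(y-x).
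\end{equation}

The proof rests on five lemmas. The first two concern the problem with full information.

\begin{lemma}\label{l-cost}
There is a Borel function $\Lambda$ with $0\le\Lambda\le Cw\one_D$, unique up to Lebesgue null sets, such that $v_t-\int^t\Lambda_sds$ is a martingale from every starting point. It satisfies \eqref{Lambda}. For every $({\cal F}_t)$-stopping time $\tau\le T$,
\begin{equation}\label{regret}
{\cal R}(\tau)=\E[W_\tau]+\E\Big[\int_0^\tau\Lambda_s\,ds\Big].
\end{equation}
For stopping times $\tau\le\tau'\le(\tau+s)\wedge T$,
\begin{equation}\label{drift}
\E[W_{\tau'}\mid{\cal F}_\tau]\le W_\tau+Cs\,w(X_\tau).
\end{equation}
\end{lemma}
\begin{Proof}
The path of $X$ is Lipschitz in its starting point and $\beta$ has no fixed jump time. By dominated convergence $v$ is continuous, and $|v|\le Cw$. By the general theory \cite[\S2]{ps}, $v_t$ is a submartingale, it is a martingale up to $\tau_D$, and $\tau_D$ is optimal. Together with (A2) this gives \eqref{drift}.

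Let $(P_s)$ be the semigroup of $(t,X_t,\beta_t)$. For $t+s\le T$, (A2) yields
$$
v(t,x,j)\le P_sv(t,x,j)\le\E_{t,x,j}[g_{\tau_D\vee(t+s)}]\le v(t,x,j)+Cs\,w(x).
$$
Along a sequence $s\to0$, the functions $(P_sv-v)/(sw)$ thus have a weak$^*$ limit $\Lambda/w$ in $L^\infty$. The transition kernels of $X$ are absolutely continuous, so we may pass to the limit in
$$
\int_0^uP_r\frac{P_sv-v}{s}\,dr=\frac1s\int_u^{u+s}P_rv\,dr-\frac1s\int_0^sP_rv\,dr .
$$
We get $\int_0^uP_r\Lambda\,dr=P_uv-v$. This is the martingale property, and \eqref{regret} follows by optional sampling. Since $\E_{t,x,j}\int_t^{\tau_D}\Lambda_sds=0$ for every point of the open set $D^c$, we may take $\Lambda=0$ there.

The martingale property also gives $\mathbb Lv=\Lambda$ in the sense of distributions in the interior of the state space, whence uniqueness. Write $\mathbb Lf(\cdot,j)=\mathbb L_jf(\cdot,j)+\sum_lq_{j,l}f(\cdot,l)$, where $\mathbb L_j$ is a parabolic operator with constant coefficients. Where $\mathbb Lg$ is locally bounded, so is $\mathbb L_jW(\cdot,j)$. By interior $L^p$ regularity \cite{krylov}, $\partial_tW$, $\nabla W$ and $\nabla^2W$ are then locally in $L^p$ for $p<\infty$. They therefore vanish a.e.\ on $\{W=0\}$, which proves \eqref{Lambda}.
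\end{Proof}

\begin{lemma}\label{l-jump}
$(i)$ Almost surely on $\Omega_0$, we have $\inf_{s<\tau_D}W_s>0$ and $W(\tau_D,X_{\tau_D},\beta_{\tau_D-})>0$.

\noindent$(ii)$ Let $p\ge1$ and let $f$ be a real Borel function. As $s\downarrow0$, $f(T_p+s,X_{T_p+s})\to f(T_p,X_{T_p})$ in probability on $\{T_p<T\}$. In particular,
\begin{equation}\label{average}
\frac1s\int_{\tau_D}^{\tau_D+s}\Lambda_t\,dt\longrightarrow\Lambda_{\tau_D}\quad\text{in probability on }\Omega_0 .
\end{equation}
\end{lemma}
\begin{Proof}
$(i)$ The expected number of jump times $s\le\tau_D$ with $W_{s-}=0$ is at most $C\E\int_0^{\tau_D}\one_{\{W_s=0\}}ds=0$. So on $\Omega_0$ the piecewise continuous function $s\mapsto W_s$ is positive on $[0,\tau_D)$ and has positive left limits on $(0,\tau_D]$.

$(ii)$ On $\{T_p<T,\ \beta_{T_p}=j\}$ the pair $(T_p,X_{T_p})$ has a density $\zeta(t,x)$. By \eqref{gauss}, if we also require $T_{p+1}>T_p+s$, the shifted pair has a density bounded by $3\zeta(t-s,\cdot)*\varphi^j_s$. These functions converge in $L^1$ as $s\to0$ and are uniformly integrable. The claim is clear for continuous $f$, and it extends to Borel $f$ by Lusin's theorem. For $\Lambda$, extended by $0$ after $T$, the convergence holds in $L^1$ because $\Lambda_t\le Cw^*$. Averaging over $s$ gives \eqref{average}.
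\end{Proof}

We now turn to the filter. Let $J_k=1$ if $\beta$ jumps in $(t_{k-1},t_k]$, and $J_k=0$ otherwise. Let $p^0_i(x,o)$ and $p^1_{i,l}(x,o)$ be the densities of
$$
\P_{x,i}(O_1\in do,\ J_1=0)\qquad\text{and}\qquad\P_{x,i}(O_1\in do,\ J_1=1,\ \beta_\delta=l)
$$
with respect to a common dominating kernel. Bayes' formula reads
\begin{equation}\label{bayes}
\pi_k(l)\ \propto\ \pi_{k-1}(l)\,p^0_l+\sum_{i\in{\cal M}}\pi_{k-1}(i)\,p^1_{i,l},
\end{equation}
the densities being evaluated at $(X_{t_{k-1}},O_k)$. The total mass of $p^0_i$ is $e^{q_{i,i}\delta}$, and that of $p^1_{i,l}$ is
$$
\chi_{i,l}=q_{i,l}\,\delta\,\one_{\{i\ne l\}}+O(\delta^2).
$$
Given a path of $\beta$ with $N$ jumps in $(0,\delta]$, \eqref{gauss} bounds the density of $X_\delta$ by $C3^N\delta^{-d/2}$. Also $\E[3^N\one_{\{N\ge1\}}]=O(\delta)$. Thus, for a Borel set $\Gamma$ of Lebesgue measure $|\Gamma|$,
\begin{equation}\label{mass}
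\int_{\{X_\delta\in\Gamma\}}p^0_i\le C\delta^{-d/2}|\Gamma|,\qquad\int_{\{X_\delta\in\Gamma\}}p^1_{i,l}\le C\delta^{1-d/2}|\Gamma| .
\end{equation}

Let ${\cal S}$ be the $\sigma$-field generated by all the $\beta_{t_k}$ and $J_k$, $k\le n$, and let ${\cal H}_k:={\cal S}\vee{\cal F}_{t_k}$. Given ${\cal H}_{k-1}$, the law of $O_k$ is the normalization of $p^0_i$ or of $p^1_{i,l}$, as prescribed by ${\cal S}$. We measure the error of the filter by
$$
\theta_k(l):=\sqrt{\pi_k(l)/\pi_k(\beta_{t_k})},\qquad\Theta_k:=\sum_{l\ne\beta_{t_k}}\theta_k(l).
$$
Conditioning on ${\cal O}_k$ gives $\E[1/\pi_k(\beta_{t_k})]\le m$. Hence
\begin{equation}\label{apriori}
\E[\Theta_k^2]\le m^2,\qquad\P\Big(\max_{k\le n}\Theta_k>n^2\Big)=O(n^{-3}).
\end{equation}

\begin{lemma}\label{l-contract}
There is $\lambda\in(0,1)$ such that, for $u\ge1$ and $l\ne j$, the following bounds hold on $\{\beta_{t_k}=j,\ J_{k+1}=\cdots=J_{k+u}=0\}$:
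\begin{align}
\E[\Theta_{k+u}\mid{\cal H}_k]&\le\lambda^u\Theta_k+C\sqrt\delta,\label{c1}\\
\E[\theta_{k+u}(l)\mid{\cal H}_k]&\le\lambda^u\theta_k(l)+C\sqrt\delta\,u\lambda^{u}\Theta_k+C\delta+C\sqrt{\chi_{j,l}},\label{c2}\\
\E[\Theta_{k+u}\one_\Gamma(X_{t_{k+u}})\mid{\cal H}_k]&\le C(\lambda^u\Theta_k+\sqrt\delta)\,\delta^{-d/2}|\Gamma|.\label{c3}
\end{align}
\end{lemma}
\begin{Proof}
In \eqref{bayes} for the regime $j$, keep only the first term. This gives
\begin{equation}\label{onestep}
\theta_{k+1}(l)\le\theta_k(l)\sqrt{p^0_l/p^0_j}+\sqrt{p^1_{j,l}/p^0_j}+\sum_{i\ne j}\theta_k(i)\sqrt{p^1_{i,l}/p^0_j}.
\end{equation}
The conditional mean of $\sqrt{p/p^0_j}$ is $e^{-q_{j,j}\delta}\int\sqrt{p\,p^0_j}$. For $p=p^1_{i,l}$ this is at most $C\sqrt{\chi_{i,l}}$, by the Cauchy--Schwarz inequality. For $p=p^0_l$, the same inequality bounds the integral by the Hellinger affinity of the two Gaussian laws of $\xi_{k+1}$. By (A1) this affinity is bounded away from $1$. So for some $\lambda_0<1$,
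$$
\E[\theta_{k+1}(l)\mid{\cal H}_k]\le\lambda_0\theta_k(l)+C\sqrt\delta\,\Theta_k+C\sqrt{\chi_{j,l}} .
$$
Take $\lambda\in(\lambda_0,1)$. Summing over $l$ and iterating gives \eqref{c1}. Inserting \eqref{c1} in the last display and iterating gives \eqref{c2}. For \eqref{c3}, multiply \eqref{onestep} at the last step by $\one_\Gamma(X_{t_{k+u}})$, apply the Cauchy--Schwarz inequality with \eqref{mass}, and use \eqref{c1} for the earlier steps.
\end{Proof}

From now on $L:=\lceil c_1\log n\rceil$, where $c_1$ is chosen so that $\lambda^L\le n^{-4}$. The next lemma describes the filter after a switch.

\begin{lemma}\label{l-filter}
Fix $p\ge1$ and $i\ne j$ with $q_{i,j}>0$. Write $I_l=I(j,l)$, $\alpha=\alpha_i$, $k_0=\lceil T_p/\delta\rceil$ and $k(c)=k_0+\lceil c\log n\rceil$. The following hold on $\{T_p<T,\ \beta_{T_p-}=i,\ \beta_{T_p}=j\}$.

\noindent$(i)$ If $l\ne j$ and $1/I_i\le c<\alpha(l)/I_l$, then $\pi_{k(c)}(l)\ge n^{-1+\gamma}$ w.h.p., for some $\gamma>0$.

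\noindent$(ii)$ If $l\ne j$ and $c>\max(2/I_i,\alpha(l)/I_l)$, then $\pi_{k(c)}(l)=O_P(\delta)$.

\noindent$(iii)$ There is a random index $k\in[k_0,k(2/I_i)]$ such that $1/\pi_k(i)=O_P(1)$ and, w.h.p., $j$ is the only maximizer of $\pi_k$.
\end{lemma}
\begin{Proof}
Fix a large $A$ and a small $\varepsilon>0$. W.h.p., $k_0$ is the $p$-th index with $J_k=1$, we have $\beta_{t_{k_0-1}}=i$ and $\beta_{t_{k_0}}=j$, and the window $[k_0-L-1,k_0+A\log n]$ lies in $[0,n]$ and contains no other index with $J_k=1$. We may thus treat $k_0$ as ${\cal S}$-measurable and condition on ${\cal S}$.

By \eqref{bayes}, $\pi_{k_0+u}$ is proportional to $z_u$, where $z_0(l):=\pi_{k_0}(l)/\pi_{k_0}(j)$ and
\begin{equation}\label{zrec}
z_u(l)=z_{u-1}(l)R_u(l)+\sum_{l'}z_{u-1}(l')E_u(l',l).
\end{equation}
Here $R_u(l)=p^0_l/p^0_j$ and $E_u(l',l)=p^1_{l',l}/p^0_j$ are evaluated at step $k_0+u$. Note that $z_u(j)\ge1$. We claim that w.h.p., for all $l,l'$ and $0\le u<u'\le A\log n$,
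\begin{gather}
E_{u'}(l',l)\le n^\varepsilon\chi_{l',l},\qquad\Big|\sum_{u<s\le u'}\log R_s(l)+(u'-u)I_l\Big|\le\varepsilon\log n,\label{typ1}\\
z_0(l)\le n^{\alpha(l)-1+\varepsilon},\qquad\text{and}\quad z_0(l)\ge n^{\alpha(l)-1-\varepsilon}\ \text{ if }\alpha(l)\ge1.\label{typ2}
\end{gather}

We first remove the effect of the running maximum in case (b). Since $X_{T_p}>0$ a.s., w.h.p.\ we have $X\ge n^{-1/4}$ and $|\xi_k|\le\log n$ throughout the window. Given the path of $\beta$ and such a value of $\xi_k$, the process $Z$ is a Gaussian bridge over the step, and it rises by $n^{-1/4}$ with probability $O(1/n)$. So in both cases, ratios of the densities $p^0,p^1$ agree up to a factor $1+O(1/n)$ with the ratios of the corresponding densities of $\xi_k$ alone. For $p^0_l$ the latter density is $e^{q_{l,l}\delta}f_l$, where $f_l$ is the density of ${\cal N}(b(l)\sqrt\delta,\Sigma_l)$. For $p^1_{i,l}$ it is $\chi_{i,l}$ times a mixture of Gaussian densities, with bounded means and with covariances in the convex hull of $\Sigma_1,\ldots,\Sigma_m$.

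The first bound in \eqref{typ1} follows from Markov's inequality and a union bound. The second follows from Kolmogorov's inequality, since the variables $\log(f_l/f_j)(\xi_{k_0+s})$ are independent, with mean $-I_l+o(1)$ and bounded variance.

For \eqref{typ2}, write $\pi=\pi_{k_0-1}$. By \eqref{apriori} and \eqref{c2} with $u=L$, we have $\pi(l)/\pi(i)=O_P(n^{\alpha(l)-2})$. Let $y(l)$ be the right-hand side of \eqref{bayes} at step $k_0$, divided by $\pi(i)p^1_{i,j}$. Then
$$
\E[y(l)\mid{\cal H}_{k_0-1}]\le\frac{\pi(l)+\sum_{l'}\pi(l')\chi_{l',l}}{\pi(i)\chi_{i,j}}=O_P(n^{\alpha(l)-1}).
$$
In the other direction $y(i)\ge p^0_i/p^1_{i,j}$ and $y(l)\ge p^1_{i,l}/p^1_{i,j}$. As $\xi_{k_0}$ is tight, the above description of the densities gives $1/y(l)=O_P(n^{1-\alpha(l)})$ when $\alpha(l)\ge1$. Since $z_0(l)=y(l)/y(j)$ and $\alpha(j)=1$, this proves \eqref{typ2}.

Now expand \eqref{zrec} as a sum over paths. There are at most $m(mA\log n)^s$ terms containing $s$ factors $E$, and each is at most $n^{1+2\varepsilon}(Cn^{-1+2\varepsilon})^s$. The terms with $s\ge2$ therefore add up to $O(n^{-1+7\varepsilon})$. A term with $s=1$ is $O(n^{-1+4\varepsilon})$, unless the path starts at $i$ and $\alpha(l)=1$. In that case it is at most $Cn^{4\varepsilon}e^{-u(I_i\wedge I_l)}$. The term with $s=0$ is estimated directly by \eqref{typ1} and \eqref{typ2}. Writing $u=c\log n$, we obtain w.h.p., for all $u\le A\log n$,
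\begin{equation}\label{zup}
z_u(l)\le n^{8\varepsilon}\big(n^{-1}+n^{\gamma_l(c)}\big),\qquad
\gamma_l(c):=\begin{cases}1-cI_i&\text{if }l=i,\\-c\,(I_i\wedge I_l)&\text{if }\alpha(l)=1,\\-1&\text{if }\alpha(l)=0,\end{cases}
\end{equation}
and
\begin{equation}\label{zlow}
z_u(l)\ge n^{\alpha(l)-1-cI_l-2\varepsilon}\qquad\text{if }\alpha(l)\ge1.
\end{equation}

$(i)$ For $c\ge1/I_i$, \eqref{zup} gives $\sum_lz_u(l)\le2mn^{8\varepsilon}$. We conclude by \eqref{zlow}, taking $\varepsilon$ small.

$(ii)$ Let $c'=\max(2/I_i,\alpha(l)/I_l)$, so that $\gamma_l(c')\le-1$. By \eqref{zup}, w.h.p.\ $\theta_{k(c')}(l)\le Cn^{4\varepsilon}\sqrt\delta$ and $\Theta_{k(c')}\le Cn^{4\varepsilon}$. Apply \eqref{c2} over the next $u=k(c)-k(c')$ steps, with $\varepsilon$ so small that $u\lambda^un^{4\varepsilon}\to0$. This gives $\theta_{k(c)}(l)=O_P(\sqrt\delta)$.

$(iii)$ Let $u$ range over the integers with $1/2\le uI_i/\log n\le3/2$. For small $\varepsilon$, \eqref{zup} and \eqref{zlow} show that $z_u(l)\to0$ for $l\notin\{i,j\}$, and that $z_u(i)$ and $z_u(j)$ both exceed $n^{-2/3}\sum_lz_u(l)$. By \eqref{typ1}, for $l\in\{i,j\}$ the sum in \eqref{zrec} is then $O(n^{-1/4})$ times the first term. So on this range $\log(z_u(j)/z_u(i))$ differs by $o(1)$ from a random walk with steps $\log(f_j/f_i)(\xi_{k_0+u})$. This walk starts below $0$ and ends above $1$.

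Lorden's inequality \cite{lorden} states that a random walk with i.i.d.\ steps $\eta$ of positive mean overshoots any nonnegative level by at most $\E[(\eta^+)^2]/\E[\eta]$ in expectation. We apply it conditionally on the past at the start of the range. At the first passage of our walk above $1$, we get $z_u(j)>z_u(i)$ w.h.p.\ and $z_u(j)/z_u(i)=O_P(1)$. Take $k=k_0+u$.
\end{Proof}

The last lemma says that a good rule cannot stop while a continuation regime is about to be plausible.

\begin{lemma}\label{l-max}
For every rule $\tau=t_\nu$, all $l\in{\cal M}$, $u\ge1$ and $\varepsilon,\eta>0$,
$$
\P\Big(W(\tau,X_\tau,l)\ge\varepsilon,\ \max_{\nu\le k\le(\nu+u)\wedge n}\pi_k(l)\ge\eta\Big)\le\frac1\eta\left(\frac{{\cal R}(\tau)}{\varepsilon}+Cu\delta\right).
$$
Moreover, if ${\cal R}(\tau'_n)\to0$ for a sequence of rules, then $\tau'_n\ge\tau_D$ w.h.p.\ on $\Omega_0$.
\end{lemma}
\begin{Proof}
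Let $F$ be the event on the left. Let $\nu'$ be the first $k\ge\nu$ with $\pi_k(l)\ge\eta$, or $n$ if there is none. Then $F\in{\cal O}_{\nu'}$, so $\eta\P(F)\le\P(F,\ \beta_{t_{\nu'}}=l)$. On the latter event, either $\beta$ jumps in $(\tau,\tau+u\delta]$, or $\beta_\tau=l$ and $W_\tau\ge\varepsilon$. The bound follows because $\E[W_\tau]\le{\cal R}(\tau)$ by \eqref{regret}. The same inequality and Lemma~\ref{l-jump}$(i)$ give the last claim.
\end{Proof}

We can now prove Theorem~\ref{main}. Parts (1) to (5) give the upper bound for the rule $\tau_n=t_\nu$ of \eqref{rule}, and part (6) gives the lower bound. Set
$$
\kappa:=(\log n)^{3/4},\qquad\Xi:=\exp\big((\log n)^{2/3}\big),\qquad r:=\lceil c_2(\log n)^{2/3}\rceil,\qquad h:=\lceil(\log n)^6\rceil,
$$
with $c_2$ such that $\lambda^r\Xi\le1$. Note that $r=o(\kappa)$. By the definition of $\tau_n$, and since $W_T=0$,
\begin{equation}\label{terminal}
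\E[W_{\tau_n}]=\E\Big[\sum_l\pi_\nu(l)W(\tau_n,X_{\tau_n},l)\Big]\le(\kappa+C)\,\delta\,\E[w^*]=o(\delta\log n).
\end{equation}
It remains to bound the integral in \eqref{regret}.

Let $N_k:=\{W_{t_k}\le r\delta w(X_{t_k})\}$. Call an index $k$ {\em $u$-quiet} if $k\ge u$ and $J_{k-u+1}=\cdots=J_k=0$. This is an event of ${\cal S}$, and the expected number of indices that are not $u$-quiet is at most $Cu$. Define
\begin{align*}
M_1&:=\#\{k\le\nu:\ N_k\text{ holds},\ \Theta_k\le\Xi\sqrt\delta\},\\
M_2&:=\#\{k\le\nu:\ N_k\text{ holds},\ \Theta_k>\Xi\sqrt\delta,\ k\text{ is }L\text{-quiet}\}.
\end{align*}

\medskip\noindent(1) {\em Visits with an accurate filter.}
We show that, uniformly in $k$,
\begin{equation}\label{trial}
\P(\nu\le k+r\mid{\cal F}_{t_k})\ge1-o(1)\qquad\text{on }N_k\cap\{\Theta_k\le\Xi\sqrt\delta\}.
\end{equation}
We may assume $k+r<n$. Condition on ${\cal F}_{t_k}$. With probability $1-o(1)$ there is no jump in $(t_k,t_{k+r}]$ and $w(X_{t_{k+r}})\ge w(X_{t_k})/2$. By \eqref{drift}, $W_{t_{k+r}}$ has mean at most $Cr\delta w(X_{t_k})$. By \eqref{c1}, in the absence of a jump $\Theta_{k+r}$ has mean at most $C\sqrt\delta$. Finally,
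$$
\sum_l\pi_{k+r}(l)W_n(t_{k+r},X_{t_{k+r}},l)\le W_{t_{k+r}}+C(\Theta_{k+r}^2+\delta)\,w(X_{t_{k+r}}).
$$
As $r=o(\kappa)$, Markov's inequality yields \eqref{trial}. Applying \eqref{trial} at successive indices counted by $M_1$ and more than $r$ apart, we see that $M_1/(r+1)$ has a geometric tail. Hence $\E[M_1^2]\le Cr^2$.

\medskip\noindent(2) {\em Visits with an inaccurate filter.}
We show that
\begin{equation}\label{M2}
\E[M_2]\le C(\log n)^{2d+6}/\Xi .
\end{equation}
By \eqref{c1} with $u=L$, \eqref{apriori} and Markov's inequality, the indices that are $L$-quiet but not $h$-quiet contribute at most $Ch/\Xi$.

Let $k$ be $h$-quiet, with $\beta_{t_k}=j$. The idea is that $\Theta_k$ depends mainly on the last $L$ steps, while the position $X_{t_k}$ is spread out by all of the last $h$ steps. We have $N_k=\{X_{t_k}\in\Gamma\}$ for a Borel set $\Gamma$ depending only on $n$, $k$ and $j$. Put $x=X_{t_{k-h}}$, $X'=X_{t_{k-L}}$, $\Delta=\sqrt\delta(\log n)^2$, and
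$$
\Gamma':=\{y\in\Gamma:|y-x|\le\sqrt{h\delta}\log n\},\qquad\Gamma'':=\{y\in\Gamma':|y-X'|\le\Delta\}.
$$
Outside an event of probability $O(n^{-3})$, we have $\Theta_{k-L}\le n^2$, and $N_k$ implies $X_{t_k}\in\Gamma''$. On $\{\Theta_{k-L}\le n^2\}$, \eqref{c3} gives
$$
\P\big(\Theta_k>\Xi\sqrt\delta,\ X_{t_k}\in\Gamma''\mid{\cal H}_{k-L}\big)\le C\,\Xi^{-1}\delta^{-d/2}|\Gamma''|.
$$
Moreover,
$$
\E\big[|\Gamma''|\mid{\cal H}_{k-h}\big]=\int_{\Gamma'}\int_{|y'-y|\le\Delta}\psi^j_{(h-L)\delta}(x,y')\,dy'\,dy .
$$
On the domain of this integral,
$$
\log\frac{\varphi^j_{(h-L)\delta}(y'-x)}{\varphi^j_{h\delta}(y-x)}\le C+C\,\frac{\Delta\sqrt{h\delta}\log n}{h\delta}\le C',
$$
by the choice of $h$. By \eqref{gauss}, the integral is therefore at most
$$
C\Delta^d\int_\Gamma\psi^j_{h\delta}(x,y)\,dy=C\Delta^d\,\P(N_k\mid{\cal H}_{k-h}).
$$
Now $\{k\le\nu\}\subset\{k-h<\nu\}\in{\cal H}_{k-h}$. Summing over $k$, we find that the $h$-quiet indices contribute to $\E[M_2]$ at most
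$$
\frac{C(\log n)^{2d}}{\Xi}\,\E\big[\#\{k<\nu+h:N_k\text{ holds}\}\big]+O(n^{-2}).
$$
The last expectation is at most $h+CL+\E[M_1]+\E[M_2]$. Since $(\log n)^{2d}/\Xi\to0$, the term $\E[M_2]$ can be absorbed, and \eqref{M2} follows.

\medskip\noindent(3) {\em The cost of delay away from the jumps.}
By (1) we have $\E[w^*M_1]=O(r)$. By \eqref{M2} and the Gaussian tails of $X$,
$$
\E[w^*M_2]\le e^{c_0(\log n)^{3/5}}\E[M_2]+(n+1)\,\E\big[w^*\one_{\{\sup_{t\le T}|X_t|>(\log n)^{3/5}\}}\big]\longrightarrow0 .
$$
Let ${\cal U}:=\bigcup_{p\ge0}[T_p,T_p+L\delta]$ and $s\in(t_{k-1},t_k]$. The event $\{s<\tau_n,\ s\notin{\cal U},\ W_s=0\}$ belongs to ${\cal F}_s$ and implies $k\le\nu$. On this event, by \eqref{drift}, the conditional probability that $N_k$ holds, $k$ is $L$-quiet and $w(X_{t_k})\ge w(X_s)/2$ is at least $1/2$. Since $\Lambda\le Cw\one_D$, integration over $s$ gives
\begin{equation}\label{away}
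\E\Big[\int_0^{\tau_n}\Lambda_s\one_{\{s\notin{\cal U}\}}\,ds\Big]\le C\delta\,\E[w^*(M_1+M_2)]=o(\delta\log n).
\end{equation}

\medskip\noindent(4) {\em The length of the delay.}
Consider first the complement of $\Omega_0$, and let $k=\lceil\tau_D/\delta\rceil$. By \eqref{drift}, $N_k$ holds w.h.p. By (A3) we have $\tau_D>0$, and $\tau_D$ is not a jump time, so $k$ is $L$-quiet for large $n$. By \eqref{M2}, $M_2=0$ w.h.p. Hence w.h.p.\ either $\nu<k$ or $\Theta_k\le\Xi\sqrt\delta$. As $t_k$ is a stopping time, \eqref{trial} gives
\begin{equation}\label{d1}
\tau_n\le\tau_D+(r+1)\delta\qquad\text{w.h.p.\ on }\Omega_0^c .
\end{equation}

Next fix $p$, $i$, $j$ and $c$. Work on the event that $\tau_D=T_p$ is a switch from $i$ to $j$ and that $\rho<c$. Let $k=k(c)$ be as in Lemma~\ref{l-filter}. By Lemma~\ref{l-jump}$(i)$ we have $\rho\ge2/I(j,i)$. Lemma~\ref{l-filter}$(ii)$ then shows that $\pi_k(l)=O_P(\delta)$ for every $l$ with $(\tau_D,X_{\tau_D},l)\notin D$.

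Suppose now that $(\tau_D,X_{\tau_D},l)\in D$. Consider the stopping time $s=T_p+(\lceil c\log n\rceil-1)\delta$, for which $\delta\le t_k-s<2\delta$. By Lemma~\ref{l-jump}$(ii)$ with $f=\one_D(\cdot,\cdot,l)$, w.h.p.\ $(s,X_s,l)\in D$. Applying \eqref{drift} to the process started at this point, we get
$$
\int\psi^l_{t_k-s}(X_s,y)\,W(t_k,y,l)\,dy\le C\delta\,w(X_s).
$$
In the absence of a further jump, the conditional density of $X_{t_k}$ is $\psi^j_{t_k-s}(X_s,\cdot)$. For each fixed $A$, \eqref{gauss} bounds it by a constant times $\psi^l_{t_k-s}(X_s,\cdot)$ on $\{|y-X_s|\le A\sqrt\delta\}$. Since $|X_{t_k}-X_s|=O_P(\sqrt\delta)$, it follows that $W(t_k,X_{t_k},l)=O_P(\delta)$.

Thus the sum in \eqref{rule} is $O_P(\delta)$ at the index $k$, and $\nu\le k$ w.h.p. As $\rho$ takes finitely many values, we conclude that for every $\eta>0$,
\begin{equation}\label{d2}
\tau_n\le\tau_D+(\rho+\eta)\,\delta\log n\qquad\text{w.h.p.\ on }\Omega_0 .
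\end{equation}

\medskip\noindent(5) {\em The cost of delay after the jumps.}
The variable
$$
F_n:=\frac1{\delta\log n}\int_0^{\tau_n}\Lambda_s\one_{\{s\in{\cal U}\}}\,ds
$$
is bounded by the integrable variable $Cw^*\,\#\{p\ge0:T_p\le T\}$. If $T_p<\tau_D$, then for large $n$ the interval $[T_p,T_p+L\delta]$ ends before $\tau_D$ and contributes nothing. If $T_p>\tau_D$, then w.h.p.\ it starts after $\tau_n$, by \eqref{d1} and \eqref{d2}. If $T_p=\tau_D$, it contributes at most $(\rho+\eta)\Lambda_{\tau_D}+o_P(1)$, by \eqref{d2} and \eqref{average}. By dominated convergence, and letting $\eta\to0$, we get $\limsup_n\E[F_n]\le K$. Together with \eqref{regret}, \eqref{terminal} and \eqref{away}, this proves
\begin{equation}\label{upper}
U_n-U\le{\cal R}(\tau_n)\le(K+o(1))\,\delta\log n .
\end{equation}

\medskip\noindent(6) {\em The lower bound.}
Let $\tau'_n$ be any rules with ${\cal R}(\tau'_n)=O(\delta\log n)$. By Lemma~\ref{l-max}, $\tau'_n\ge\tau_D$ w.h.p.\ on $\Omega_0$. Fix $p$, $i$, $j$, $l\ne j$, $\varepsilon>0$ and $c$ with $1/I(j,i)\le c<\alpha_i(l)/I(j,l)$. Consider the event that $\tau_D=T_p$ is a switch from $i$ to $j$, that $W(\tau_D,X_{\tau_D},l)>2\varepsilon$, and that $\tau_D\le\tau'_n\le t_{k(c)}$.

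On this event, w.h.p., $W(\tau'_n,X_{\tau'_n},l)\ge\varepsilon$ by continuity, and $\pi_{k(c)}(l)\ge n^{-1+\gamma}$ by Lemma~\ref{l-filter}$(i)$. By Lemma~\ref{l-max} with $u=\lceil c\log n\rceil$, its probability is at most
$$
o(1)+n^{1-\gamma}\,O(\delta\log n)=o(1).
$$
Let $\varepsilon\to0$, and apply this to a regime $l$ attaining the maximum in \eqref{rho}. Since $\rho\ge2/I(j,i)$, all values of $c$ slightly below $\rho$ are allowed. So for every small $\eta>0$,
\begin{equation}\label{d3}
\tau'_n\ge\tau_D+(\rho-\eta)\,\delta\log n\qquad\text{w.h.p.\ on }\Omega_0 .
\end{equation}
By \eqref{regret}, \eqref{average} and Fatou's lemma, $\liminf_n{\cal R}(\tau'_n)/(\delta\log n)\ge K$.

By \eqref{upper}, this applies to rules whose cost is within $1/n$ of $U_n$, which proves $(i)$. It also applies to $\tau_n$, and $(ii)$ follows from \eqref{d2}, \eqref{upper} and \eqref{d3}. \hfill$\square$

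\section{Proof of Theorem~\ref{plugin}}\label{s4}

Suppose that ${\cal R}(\tau'_n)\to0$ along a subsequence, to which we restrict ourselves. By the hypothesis and Lemma~\ref{l-jump}$(i)$, we can choose $p$, $i$, $j$ and $\varepsilon>0$ so that the following event $F$ has positive probability: $\tau_D=T_p<T$ is a switch from $i$ to $j$, the point $(\tau_D,X_{\tau_D},j)$ is interior to $D$, and $W(\tau_D,X_{\tau_D},i)>2\varepsilon$.

Let $k$ be the index given by Lemma~\ref{l-filter}$(iii)$. W.h.p.\ on $F$ we have $\hat\jmath_k=j$ and $(t_k,X_{t_k},j)\in D$, so that $\tau'_n\le\hat\tau_n\le t_k$. By Lemma~\ref{l-max} we also have $\tau'_n\ge\tau_D$ w.h.p.\ on $F$, and hence $W(\tau'_n,X_{\tau'_n},i)\ge\varepsilon$.

Since $1/\pi_k(i)=O_P(1)$, there is $\eta>0$ such that, for large $n$, all these properties hold together with $\pi_k(i)\ge\eta$ on an event of probability at least $\P(F)/2$. Lemma~\ref{l-max} with $l=i$ and $u=\lceil2\log n/I(j,i)\rceil$ now gives
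$$
\frac{\P(F)}2\le\frac1\eta\left(\frac{{\cal R}(\tau'_n)}{\varepsilon}+C\delta\log n\right)\longrightarrow0,
$$
a contradiction. \hfill$\square$

\section{Applications}\label{s5}

\noindent$(i)$ {\em Selling at the ultimate maximum: proof of Corollary~\ref{cor}.}

\noindent
We are in case (b), with $b=\mu-\sigma^2/2$. By \eqref{G} and \eqref{H} we have $e^x\le g\le Ce^x$ and $|H|\le Ce^x$. Hence (A2) holds and $\mathbb Lg=H$, which proves the first assertion. Moreover
\begin{equation}\label{WH}
W(t,x,j)=\sup_{t\le\tau\le T}\E_{t,x,j}\Big[-\int_t^\tau H_s\,ds\Big]\le C(T-t)\,e^x ,
\end{equation}
and the supremum is attained at $\tau_D$.

Assume now that the drifts take both signs and that all switching rates are positive. Choose $j$ with $\mu(j)<0$, so that $H(t,x,j)\ge|\mu(j)|e^x$. By \eqref{WH} there is $t^*<T$ such that
$$
\tilde H(t,x):=H(t,x,j)-\sum_{l\ne j}q_{j,l}W(t,x,l)>0\qquad\text{on }[t^*,T]\times[0,\infty).
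$$
Start from $(t,x,j)$ with $t\ge t^*$, and let $\vartheta$ be the first jump time. The process $W_s-\int^sH_udu$ is a martingale up to $\tau_D$. Stopping it at $\tau_D\wedge\vartheta$ and compensating the jump, we find
$$
W(t,x,j)=-\E_{t,x,j}\Big[\int_t^{\tau_D\wedge\vartheta}\tilde H(s,X_s)\,ds\Big]\le0 .
$$
So $[t^*,T]\times[0,\infty)\times\{j\}\subset D$, and $\Lambda=\tilde H>0$ a.e.\ on this set.

It remains to see that the process can survive beyond $t^*$. By (A3) and \eqref{WH}, there are $s<T$ and a regime $i$ such that the event $\{s<\tau_D,\ \beta_s=i,\ H(s,X_s,i)<0\}$ has positive probability. By \eqref{H}, $\mu(i)>0$. Let
$$
{\cal C}:=\{(t,x)\in[0,T)\times[0,\infty):H(t,x,i)<0\}.
$$
For $t<T$ the law of $S_t$ has no atom, so $H$ is continuous there and ${\cal C}$ is relatively open. By \eqref{WH}, ${\cal C}\times\{i\}$ does not meet $D$. The set ${\cal C}$ contains $[0,T)\times\{0\}$, since $H=-\mu(i)G$ at $x=0$. Its time sections are intervals, because
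$$
\frac{G(t,e^x,i)}{e^x\,\P(S_t<e^x\mid\beta_t=i)}=1+\frac{\E[S_t\one_{\{S_t\ge e^x\}}\mid\beta_t=i]}{e^x\,\P(S_t<e^x\mid\beta_t=i)}
$$
is nonincreasing in $x>0$.

Consequently, for any $t'\in(s\vee t^*,T)$, the process stays in ${\cal C}\times\{i\}$ during $[s,t']$ with positive probability. As $q_{i,j}>0$, the integral in \eqref{K} is positive. A switch from $i$ to $j$ during $(s\vee t^*,t')$ lands in the interior of $D$, so Theorem~\ref{plugin} applies. \hfill$\square$

\bigskip\noindent$(ii)$ {\em Two regimes.}

\noindent
For $m=2$ the maximum in \eqref{rho} has a single term, and
$$
K=\frac{2}{I(2,1)}\,\E\big[\Lambda_{\tau_D}\one_{\Omega_0\cap\{\beta_{\tau_D}=2\}}\big]+\frac{2}{I(1,2)}\,\E\big[\Lambda_{\tau_D}\one_{\Omega_0\cap\{\beta_{\tau_D}=1\}}\big].
$$
The example of \cite[Section~5]{lp2} has $\mu=(0.2,-0.2)$, $\sigma=(0.5,0.3)$, $q_{1,2}=2.5$ and $q_{2,1}=2$. All of Corollary~\ref{cor} applies to it, from any initial state satisfying (A3). Here $I(2,1)\approx0.191$ and $I(1,2)\approx0.378$. To first order, a sale triggered by a switch to the falling regime is thus postponed by about $10.5\log n$ observations. After a switch in the other direction the figure is about $5.3\log n$.

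\bigskip\noindent$(iii)$ {\em American options.}

\noindent
In case (a), let $Y_t=(e^{X^1_t},\ldots,e^{X^d_t})$ and $g(t,x,j)=-e^{-r_0t}\phi(e^{x_1},\ldots,e^{x_d})$, where $r_0$ is the interest rate and $\phi$ is convex and Lipschitz. Jensen's inequality gives
$$
\E[\phi(Y_{t+s})\mid{\cal F}_t]\ge\phi\big(\E[Y_{t+s}\mid{\cal F}_t]\big)\ge\phi(Y_t)-Cs|Y_t| .
$$
Summing over fine partitions shows that (A2) holds with $w(x)=e^{|x|}$. Under (A1) and (A3), Theorem~\ref{main} therefore applies to basket, spread and maximum options. For the put with strike $k^*$ on one asset with drift $r_0$ in every regime, \eqref{Lambda} becomes
$$
\Lambda(t,x,j)=r_0k^*e^{-r_0t}-\sum_{l\ne j}q_{j,l}W(t,x,l)\qquad\text{a.e.\ in }D .
$$
While confirming a switch, the holder loses the interest on the strike, less the expected gain from a further switch to a regime in which it is better to wait.

\end{document}
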